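\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Inverse Reinforcement Learning from an Expert with Its Own Observer: NP-Hardness and a Sharp Regret Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observer-based inverse reinforcement learning lets the learner work from outputs, but assumes that the expert knows the state. This paper treats an expert that also works from outputs, using a Kalman filter tuned to its own noise model. The plant is linear and known, the cost is quadratic, and neither the cost nor the noise model has a cross term. Deciding whether some cost and some noise model explain a given compensator, which is Kalman's inverse problem for LQG control, is shown to be strongly NP-hard. Finding an explanation remains hard when well-conditioned weights are known to exist, and when an inverse polynomial fitting error is allowed with polynomially bounded gains. An online observer that uses no model of the expert's filter is then developed. For stationary ergodic data that satisfy a rank condition, its weighted squared gain error converges to a value no larger than the regret of the expert. Unless NP $=$ RP, no polynomial-time method improves this guarantee by any constant factor, even when the data and one known entry of the gain determine the gain.
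\end{abstract}

\section{Introduction}
Inverse reinforcement learning (IRL) seeks a cost for which observed behavior is optimal \cite{NgRussell}. For linear state feedback the problem is well understood. Kalman characterized the optimal single-input gains by a frequency-domain inequality \cite{Kalman}, the multi-input case was treated in \cite{Jameson}, and the costs that explain a gain are the solutions of a linear matrix inequality (LMI) \cite{Boyd}. Self, Coleman, Bai, and Kamalapurkar \cite{Self} showed that the cost can be estimated online from inputs and outputs, by an observer whose state includes the unknown weights. Town, Morrison, and Kamalapurkar \cite{Town} extended this observer to costs that are determined only up to equivalence.

In \cite{Self,Town}, only the learner is limited to outputs. The expert feeds back the true state. A human operator, however, is commonly modeled as a linear quadratic Gaussian (LQG) controller, that is, a regulator acting on a state estimate \cite{Kleinman}. The estimate depends on what the expert believes about the noise, and the learner does not know these beliefs. Priess, Choi, and Radcliffe \cite{Priess} recover the cost and the noise model when the regulator gain and the filter gain are both given. When the gains are internal to the expert, \cite{Schultheis,Kwon} maximize a likelihood numerically. It is known that one compensator can have many realizations as an observer and a regulator \cite{Bender,Alazard}, and that preferences cannot in general be separated from a model of the decision maker \cite{Armstrong}. These results leave open whether inverse LQG control has an efficient solution, as inverse state feedback does.

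This paper shows that it does not, unless P $=$ NP. The problem is NP-hard for one input and one output (Theorem~\ref{thm:siso}). For multivariable plants, the satisfying inputs of any Boolean circuit can be realized as the explanations of one compensator (Theorem~\ref{thm:main}). The plant in this construction is fully actuated and fully sensed, and the weights have bounded condition numbers. Hardness of static output feedback \cite{Blondel,Lofberg,Ahmadi} is a different phenomenon. There, the design problem is hard because the order of the controller is restricted. Here, the design problem consists of two Riccati equations, and only its inverse is hard.

The paper then determines how much can be learned efficiently. A new observer regresses a state reconstruction, built from later outputs, on signals that the expert has already seen. Under stationarity, ergodicity, and a rank condition, its limiting squared gain error, in a natural weighted norm, is at most the regret of the expert (Theorem~\ref{thm:obs}). The expert may have private sensors and may use a nonlinear policy. The orthogonality behind the observer is that of instrumental-variable estimation under rational expectations \cite{Hansen}, and instruments are used for imitation learning in \cite{Swamy}. The step from moments to a cost uses a Bellman-inequality relaxation of the kind in \cite{Pauwels}.

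In summary, a squared error equal to the regret is attainable online. Unless NP $=$ RP, any smaller fixed fraction of the regret is unattainable in polynomial time, even on instances where the gain is identifiable (Theorem~\ref{thm:sharp}).

\section{Problem Formulation}
The expert controls the known plant
\begin{equation}\label{eq:plant}
\dif x=(Ax+Bu)\dif t+\dif w,\qquad \dif y=Cx\dif t+\dif v,
\end{equation}
where $x\in\mathbb{R}^n$, $(A,B)$ is controllable, and $(A,C)$ is observable. The independent Wiener processes $w$ and $v$ have intensities $W_0\succ0$ and $V_0\succ0$. The cost of the expert is the long-run average of $x^\top Qx+u^\top Ru$. The learner measures $u$ and $y$.

\begin{definition}
A \emph{model} is a tuple $\theta=(Q,R,W,V)$ of symmetric positive definite \emph{weights}. Its \emph{gains} are $K=R^{-1}B^\top S$ and $L=PC^\top V^{-1}$, where $S,P\succ0$ solve
\begin{align}
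A^\top S+SA-SBR^{-1}B^\top S+Q&=0,\label{eq:are}\\
AP+PA^\top-PC^\top V^{-1}CP+W&=0.\label{eq:fare}
\end{align}
The \emph{LQG expert} with model $\theta$ applies $u=-K\xi$, where $\dif\xi=(A\xi+Bu)\dif t+L(\dif y-C\xi\dif t)$. Its \emph{compensator} is
\[
G_\theta(s)=-K(sI-A+BK+LC)^{-1}L .
\]
The expert is \emph{calibrated} if $(W,V)=(W_0,V_0)$. An \emph{explanation} of a transfer matrix $G$ is the pair of gains $(K,L)$ of a model with $G_\theta=G$.
\end{definition}

Following \cite{Town}, costs with the same gain $K$ are regarded as equivalent. Since an LMI recovers such a cost from $K$, the objective of the learner is to find $K$.

\begin{remark}
In the lower bounds, the learner is given $G$ exactly, so the difficulty is not a shortage of data. The plant and $G$ also determine the response to any excitation signal that is not announced to the expert.
\end{remark}

Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $|u|_R^2=u^\top Ru$. For $J\subset\{1,\dots,n\}$, $J^c$ is the complement, $M_{JJ}$ is the principal submatrix of $M$, and $\mathbf 1_J$ is the diagonal projector onto the coordinates in $J$.

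\section{Inverse Reinforcement Learning in a Single Loop}
The $2n$ closed-loop poles of an LQG loop are the roots of $\chi_K(s)=\det(sI-A+BK)$ and $\chi_L(s)=\det(sI-A+LC)$. The compensator does not show which poles belong to which factor. The first result shows that finding an admissible division is already hard in a single loop.

\begin{theorem}\label{thm:siso}
For plants with one input and one output, deciding whether a compensator has an explanation is NP-hard. This remains true if $Q$ and $W$ are required to be diagonal. For every odd $n$, some compensator of order $n$ has $\binom{2n}{n}$ explanations with distinct gains $K$.
\end{theorem}

\begin{proof}
Let $n$ be odd, let $p_1,\dots,p_{2n}$ be positive integers, and let $\alpha\in\{\frac12,\frac32,\dots\}$. Take the plant $\dot x_k=x_{k+1}$ for $k<n$ and $\dot x_n=-\alpha x_1+u$, with output $x_1$. Its transfer function is $1/a(s)$, where $a(s)=s^n+\alpha$. Moreover,
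\begin{align*}
a(s)(sI-A)^{-1}B&=(1,s,\dots,s^{n-1})^\top=:h(s),\\
a(s)C(sI-A)^{-1}&=(s^{n-1},\dots,s,1).
\end{align*}
The return difference identity \cite{Kalman,Anderson} reads
\begin{equation}\label{eq:kalman}
|\chi_K(\jj\omega)|^2=\omega^{2n}+\alpha^2+R^{-1}h(\jj\omega)^*Qh(\jj\omega).
\end{equation}
The same identity holds for $\chi_L$, with $(W,V)$ in place of $(Q,R)$ and the entries of $h$ reversed.

Let $\chi(s)=\prod_{i=1}^{2n}(s+p_i)$. Divide to obtain $\chi=aq+b$ with $\deg b<n$, and set $G=-b/q$. If $\chi=s^n\chi_1+\chi_0$ with $\deg\chi_0<n$, then $q=\chi_1-\alpha$. Since $\chi_1$ has integer coefficients, $q(-p_i)\ne0$ for every $i$. Hence $b$ and $q$ are coprime. By uniqueness of the division, $G_\theta=G$ if and only if $\chi_K\chi_L=\chi$.

An explanation therefore has $\chi_K=\prod_{i\in J}(s+p_i)$ for some $J\subset\{1,\dots,2n\}$ of size $n$. Evaluating \eqref{eq:kalman} and its dual at $\omega=0$ gives
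\begin{equation}\label{eq:prod}
\textstyle\prod_{i\in J}p_i>\alpha,\qquad \prod_{i\notin J}p_i>\alpha .
\end{equation}
Conversely, suppose that \eqref{eq:prod} holds. Then $\prod_{i\in J}(\omega^2+p_i^2)-\omega^{2n}-\alpha^2$ is a polynomial in $\omega^2$ with $n$ positive coefficients. Place them on the diagonal of $Q$ and set $R=1$. A monic Hurwitz polynomial is determined by its modulus on the imaginary axis, so \eqref{eq:kalman} gives $\chi_K=\prod_{i\in J}(s+p_i)$. A diagonal $W$ is obtained from the remaining poles in the same way.

The \textsc{Product Partition} problem asks whether $k$ positive integers can be divided into two groups with equal products, and it is NP-hard \cite{Barketau}. Choose an odd $n\in\{k,k+1\}$ and append $2n-k$ ones, so that both groups can be taken to have size $n$. If $\prod_ip_i$ is not a square, the answer is no. Otherwise, let $\alpha=(\prod_ip_i)^{1/2}-\frac12$. Then \eqref{eq:prod} holds exactly when the two products are equal, which proves hardness. For the last claim, take $p_i=i$ and $\alpha=\frac12$, so that every $J$ satisfies \eqref{eq:prod}.
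\end{proof}

This reduction uses very large coefficients and exact arithmetic. The next section shows that the difficulty remains for well-conditioned systems and approximate fits.

\section{Well-Conditioned Multivariable Experts}\label{sec:hard}
In this section, $B=C=I$ and $A$ is symmetric. The following necessary condition holds regardless of the weights.

\begin{lemma}\label{lem:trace}
Let $X$ be either gain of a model. Then $X$ is invertible, and $\tr\big(\Pi(X-2A)\big)\ge0$ for every spectral projector $\Pi$ of $X$.
\end{lemma}

\begin{proof}
The gain $K=R^{-1}S$ is invertible and $SK$ is symmetric. Hence $K$ has a basis of real eigenvectors $v_i$ that is orthonormal for the inner product defined by $S$. A spectral projector is a sum of some of the matrices $v_iv_i^\top S$. By \eqref{eq:are}, each contributes $v_i^\top(SK-2SA)v_i=v_i^\top Qv_i>0$ to the trace. The same argument applies to $L^\top=V^{-1}P$, by \eqref{eq:fare}.
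\end{proof}

\subsection{Encoding of a Boolean Circuit}
The combinatorial problem used here is a form of matrix paving. Hardness of a related problem is proved in \cite{Spielman}, but the construction below is self-contained. Given a symmetric matrix $M$, call $J$ \emph{valid} if $M_{JJ}\succeq I$ and $M_{J^cJ^c}\succeq I$.

\begin{lemma}\label{lem:circuit}
From a circuit with $N$ inputs and AND/NOT gates in total, one can compute in polynomial time a symmetric integer matrix $M$ of order $n=O(N)$, with $\|M\|\le15$, such that:
\begin{enumerate}
\item If $J$ is not valid, then $M_{JJ}$ or $M_{J^cJ^c}$ has an eigenvalue that is at most $-1$.
\item The valid sets with $1\notin J$ are in bijection with the satisfying inputs of the circuit.
\item Each input bit has a list of indices, called its path, that alternates between $J$ and $J^c$ for every valid $J$. If $1\notin J$, the first index of the path is in $J$ exactly when the bit is true.
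\end{enumerate}
Any path can be lengthened arbitrarily. This increases $n$ and preserves the other properties.
\end{lemma}

\begin{proof}
Introduce a variable for each input and each AND gate, and a reference variable $f$. Every wire then carries a literal. For a gate $g=a\wedge b$, require that the three entries are not all equal in each of
\[
(a,b,\neg g),\qquad(a,f,\neg g),\qquad(b,f,\neg g).
\]
These constraints state that $g$ is the majority of $a,b,f$. Impose the same constraint on $(o,f,f)$, where $o$ is the output literal. The solutions with $f$ false are then in bijection with the satisfying inputs.

Give a variable with $r$ occurrences a path of at least $4r+1$ indices, and let index $1$ begin the path of $f$. Assign the $k$th occurrence to position $4k-3$ if it is positive, and to position $4k-2$ if it is negated. The constraints now define disjoint triangles, and no triangle edge is a path edge. Set $M_{ii}=3$, $M_{ik}=-4$ on path edges, $M_{ik}=-2$ on triangle edges, and $M_{ik}=0$ otherwise. Every absolute row sum is at most $15$.

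If a path edge or a whole triangle lies within $J$ or within $J^c$, the corresponding principal submatrix has the eigenvalue $-1$. Interlacing then gives an eigenvalue of $M_{JJ}$ or $M_{J^cJ^c}$ that is at most $-1$. Otherwise, both matrices are block diagonal, with blocks $[3]$ and $\left[\begin{smallmatrix}3&-2\\-2&3\end{smallmatrix}\right]$, and $J$ is valid. Reading membership in $J$ as truth, the second case occurs exactly when all paths alternate and all constraints hold.
\end{proof}

\subsection{Plant and Compensator Design}
Fix a rational $d\in(0,1]$. Let $\eta\in(0,d^2]$ be rational and smaller than a threshold that depends only on $d$. Set $\sigma=2+2d$ and $p_i=1+i\eta^2/n$, and define
\begin{equation}\label{eq:family}
\begin{gathered}
A=I-\eta M,\qquad D=\diag\big(p_i(\sigma-p_i)\big),\\
F=A+\sigma I,\qquad E=A^2+\sigma A+D,\\
G(s)=-(sI+F)^{-1}E .
\end{gathered}
\end{equation}
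Without noise, the closed loop is $\ddot x+\sigma\dot x+Dx=0$. Coordinate $i$ thus has a slow pole $-p_i$ and a fast pole $-(\sigma-p_i)$. A set $J$ will list the coordinates whose slow pole belongs to the regulator. Accordingly, let $\Lambda_J$ be diagonal, with entries $p_i$ for $i\in J$ and $\sigma-p_i$ for $i\notin J$, and let
\[
K_J=A+\Lambda_J,\qquad L_J=K_J^{-1}E .
\]

In the estimates below, $O(\beta)$ denotes a quantity whose norm is at most a constant times $\beta$. The constant depends only on $d$, and in particular not on $n$, $M$, or $J$. For example,
\begin{equation}\label{eq:approx}
K_J=2I+2d\mathbf 1_{J^c}+O(\eta),\qquad E=2\sigma I+O(\eta).
\end{equation}
Both matrices are symmetric and positive definite.

Two identities will be used. First, any invertible gains $K,L$ produce the compensator $-(sI+F')^{-1}E'$, where
\begin{equation}\label{eq:invariants}
E'=KL,\qquad F'K=K(K-A)+E' .
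\end{equation}
Second, for any matrix $K=A+\Lambda$, expanding \eqref{eq:family} gives
\begin{equation}\label{eq:quad}
FK-K(K-A)-E=\sigma\Lambda-\Lambda^2-D .
\end{equation}
The right side vanishes at $\Lambda=\Lambda_J$. Hence $(K_J,L_J)$ produces the compensator $G$ for every $J$, and
\begin{equation}\label{eq:E}
E=\sigma K_J-K_J^2+K_JA+AK_J .
\end{equation}
It remains to determine which of these pairs are optimal for some weights, and to exclude all other pairs.

\subsection{Analysis}
\begin{lemma}\label{lem:obstruction}
There is $c_0>0$, depending only on $d$ and $\eta$, such that if $J$ is not valid, then no model has gains with $\|K'-K_J\|+\|L'-L_J\|\le c_0n^{-3}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:circuit}, $M_{TT}$ has an eigenvalue $\mu\in[-15,-1]$, where $T=J$ or $T=J^c$. If $T=J$, let $\Phi=K_J$ and $\tilde A=A$. If $T=J^c$, let
\[
\Phi=K_J^{1/2}L_JK_J^{-1/2},\qquad \tilde A=K_J^{1/2}AK_J^{-1/2}.
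\]
In both cases, $\Phi$ is symmetric and
\begin{equation}\label{eq:blocks}
\begin{aligned}
\Phi&=2I+2d\mathbf 1_{T^c}+O(\eta),\qquad \tilde A=I+O(\eta),\\
\Phi_{TT}&=2I-\eta M_{TT}+O(\eta^2),\\
\tilde A_{TT}&=I-\eta M_{TT}+O(\eta^2).
\end{aligned}
\end{equation}
For $T=J$, these relations follow from the definitions. For $T=J^c$, \eqref{eq:approx} shows that $K_J^{\pm1/2}$ is within $O(\eta)$ of a diagonal matrix that is constant on $T$. This gives the relations for $\tilde A=I-\eta K_J^{1/2}MK_J^{-1/2}$. Those for $\Phi$ follow because \eqref{eq:E} gives $\Phi=(\Lambda_{J^c}-A)+\tilde A+\tilde A^\top$.

Let $v$ be a unit eigenvector of $\Phi$ with eigenvalue $\ell\le2+d$. The $T^c$ block of $\Phi v=\ell v$ gives $v_{T^c}=O(\eta)$. By \eqref{eq:blocks}, the $TT$ block of $\Phi-\tilde A-I$ is $O(\eta^2)$, its off-diagonal blocks are $O(\eta)$, and its remaining block is $O(1)$. Therefore $v^\top(\Phi-\tilde A)v=1+O(\eta^2)$, and
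\begin{equation}\label{eq:rayleigh}
v^\top(\Phi-2\tilde A)v=2-\ell+O(\eta^2).
\end{equation}

Next, let $e$ be a unit eigenvector of $M_{TT}$ for $\mu$. Let $e'$ have the blocks $e$ on $T$ and $-(2d)^{-1}\Phi_{T^cT}e$ on $T^c$. By \eqref{eq:blocks}, $\Phi e'=(2-\eta\mu)e'+O(\eta^2)$. Since $\Phi$ is symmetric, it has an eigenvalue in $[2+\eta/2,\,2+d)$.

Choose $\tau\in[2+\eta/4,\,2+\eta/2]$ at distance at least $\eta/(16n)$ from the $n$ eigenvalues of $\Phi$. By \eqref{eq:blocks}, the point $2+d$ is at distance at least $d/2$ from them. The resolvent of $\Phi$ is thus bounded by $16n/\eta$ on the circle with diameter $[\tau,2+d]$. The spectral projector $\Pi$ for this circle is nonzero, and \eqref{eq:rayleigh} gives
\[
\tr\big(\Pi(\Phi-2\tilde A)\big)\le-\eta/8 .
\]
Suppose that $\|\Phi'-\Phi\|\le\beta\le\eta/(32n)$. By the resolvent identity, the spectral projector $\Pi'$ of $\Phi'$ for the same circle satisfies $\Pi'=\Pi+O(\beta n^2/\eta^2)$. Consequently,
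\[
\tr\big(\Pi'(\Phi'-2\tilde A)\big)\le-\eta/8+O(\beta n^3/\eta^2).
\]
Apply this to $\Phi'=K'$ if $T=J$, and to $\Phi'=K_J^{1/2}L'K_J^{-1/2}$ otherwise. For small $c_0$, the trace is negative. Since traces are invariant under similarity, this contradicts Lemma~\ref{lem:trace}.
\end{proof}

\begin{theorem}\label{thm:main}
There are $c_1,c_2>0$, depending only on $d$ and $\eta$, such that the system \eqref{eq:family} has the following properties for every circuit.

(a) If $J$ is valid, then $(K_J,L_J)$ is the pair of gains of the model
\begin{equation}\label{eq:theta}
\theta_J=\big(\Lambda_J-A,\ K_J^{-1},\ \sigma K_J^{-1}-I,\ E^{-1}\big).
\end{equation}
All eigenvalues of these weights lie in $[c_1,1/c_1]$.

(b) Let $\theta$ be any model, with gains $K',L'$. Let $\kappa=\max\{1,\|K'\|\}$ and $\delta=\|G_\theta(\jj)-G(\jj)\|$. If $\delta\le c_1n^{-5}\kappa^{-2}$, then some valid $J$ satisfies
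\[
\|K'-K_J\|+\|L'-L_J\|\le c_2n^2\kappa^2\delta .
\]

In particular, the explanations of $G$ are exactly the pairs $(K_J,L_J)$ with $J$ valid. There are two for each satisfying input of the circuit, indexed by complementary sets.
\end{theorem}

\begin{proof}
(a) We have $\Lambda_J-A=\eta M+2d\mathbf 1_{J^c}+O(\eta^2)$. Since $M_{JJ}\succeq I$ and $\|M\|\le15$,
\begin{align*}
&x^\top(\eta M+2d\mathbf 1_{J^c})x\\
&\quad\ge\eta|x_J|^2-30\eta|x_J||x_{J^c}|+(2d-15\eta)|x_{J^c}|^2\\
&\quad\ge\tfrac\eta2|x_J|^2+(2d-465\eta)|x_{J^c}|^2 .
\end{align*}
Hence $\Lambda_J-A\succeq\frac\eta4I$. The set $J^c$ is also valid, so
\[
\sigma I-K_J=\Lambda_{J^c}-A\succeq\tfrac\eta4I .
\]
Together with \eqref{eq:approx}, these inequalities give the eigenvalue bounds. For the weights \eqref{eq:theta}, $S=I$ solves \eqref{eq:are} and gives the gain $K_J$. By \eqref{eq:E}, $P=K_J^{-1}$ solves \eqref{eq:fare} and gives the gain $L_J$.

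(b) In this part, constants may also depend on $\eta$. Write $G_\theta=-(sI+F')^{-1}E'$ as in \eqref{eq:invariants}. The matrix $G(\jj)^{-1}=-E^{-1}(\jj I+F)$ is $O(1)$, so
\[
E'^{-1}(\jj I+F')=E^{-1}(\jj I+F)+O(\delta).
\]
Taking imaginary and real parts gives $E'=E+O(\delta)$ and $F'=F+O(\delta)$. Put $\Lambda=K'-A$. By \eqref{eq:invariants} and \eqref{eq:quad},
\[
Y:=\sigma\Lambda-\Lambda^2-D=(F-F')K'-(E-E')=O(\kappa\delta).
\]
It follows that $D\Lambda-\Lambda D=\Lambda Y-Y\Lambda=O(\kappa^2\delta)$.

The diagonal entries of $D$ differ by at least $d\eta^2/n$. Hence each off-diagonal entry of $\Lambda$ is $O(n\kappa^2\delta)$, and the off-diagonal part of $\Lambda$ is $O(\beta)$, where $\beta=n^2\kappa^2\delta\le c_1n^{-3}$. The diagonal of $Y$ now gives
\[
(\Lambda_{ii}-p_i)(\Lambda_{ii}-\sigma+p_i)=O(\beta).
\]
The two roots are at least $d$ apart, so $\Lambda_{ii}$ is within $O(\beta)$ of one of them. Thus, for some $J$,
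\[
K'=K_J+O(\beta),\qquad L'=K'^{-1}E'=L_J+O(\beta).
\]
For small $c_1$, Lemma~\ref{lem:obstruction} shows that $J$ is valid.

The final assertion follows from (a), from (b) with $\delta=0$, and from Lemma~\ref{lem:circuit}.
\end{proof}

\begin{corollary}\label{cor:hard}
Consider plants with $B=C=I$ and $A=A^\top$, and stable compensators of order $n$. Let all entries be rational, with numerators and denominators bounded by a polynomial in $n$.

(a) Deciding whether an explanation exists is NP-hard, and counting the explanations is \#P-hard. Under the exponential time hypothesis (ETH), no algorithm decides existence in time $2^{o(n)}$.

(b) Fix $a\ge1$. Suppose that $G$ is promised to be the compensator of a model whose weights have eigenvalues in a fixed interval $[c_1,1/c_1]$, with $c_1$ sufficiently small. Unless P $=$ NP, no polynomial-time algorithm finds, to within $1/2$ in each entry, the gain $K'$ of a model $\theta$ that satisfies
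\[
\|K'\|\le n^a,\qquad \|G_\theta(\jj)-G(\jj)\|\le n^{-6-2a}.
\]
\end{corollary}

\begin{proof}
Take $d=1$ and fix $\eta$. Deciding and counting satisfying inputs are NP-hard and \#P-hard, respectively. Under ETH, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ \cite{IPZ}. Since $n=O(N)$, Theorem~\ref{thm:main} gives (a).

For (b), Theorem~\ref{thm:main}(b) applies once $n$ is large. By \eqref{eq:approx}, the diagonal entries of the returned matrix that are below $3$ form a valid set, which yields a satisfying input. Running the algorithm with a time limit and checking that input decides satisfiability.
\end{proof}

\begin{remark}
For a minimal compensator of order $n$ with distinct closed-loop poles, a realization as an observer and a regulator is determined by the choice of the $n$ regulator poles \cite{Bender,Alazard}. One can therefore test fewer than $4^n$ candidates, with two LMIs each. The systems \eqref{eq:family} are of this type, so under ETH the exponent of this search is optimal up to a constant factor.
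\end{remark}

\begin{remark}
Allowing semidefinite $Q$ and $W$, with stabilizing Riccati solutions, adds no explanations of \eqref{eq:family}. The gains of such a model are limits of gains of positive definite models, to which Theorem~\ref{thm:main}(b) applies. It also does not help to reveal $V$, since $V=E^{-1}$ in \eqref{eq:theta} for every $J$.
\end{remark}

\section{An Observer That Does Not Model the Expert}
The preceding results concern a learner who tries to explain the whole compensator. This section instead compares the actions of the expert with the state of the plant. The plant is again the general system \eqref{eq:plant}, and the expert need not be an LQG expert.

\begin{assumption}\label{ass}
Time ranges over $\mathbb{R}$. The state $x$ is adapted to a filtration $\mathcal G_t$, and the increments of $(w,v)$ after time $t$ are independent of $\mathcal G_t$. The information of the expert is a filtration $\mathcal F_t\subset\mathcal G_t$. The learner can compute a vector signal $z$, called the \emph{instrument}, that is progressively measurable for $\mathcal F_t$ and has $u$ among its entries. The signals $x,u,z$ are square integrable. Together with the increments of $(w,v)$, they are stationary and ergodic.
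\end{assumption}

The instrument can always include filtered past inputs. It can also include filtered past outputs if the expert sees $y$. The learner does not need to know $\mathcal F_t$, $W_0$, or $V_0$.

Let $(Q,R)$ be the cost of the expert, with gain $K$, and let $x^*(t)=\EE[x(t)\mid\mathcal F_t]$. The \emph{regret} of the expert is
\[
\rho=\EE|u+Kx^*|_R^2 ,
\]
where expectations are taken at time zero. The name is justified by the standard completion of squares, which writes the average cost as
\[
\tr(SW_0)+\EE|K(x-x^*)|_R^2+\rho .
\]
For a fixed filtration, the control does not affect $x-x^*$. Thus $\rho$ is the part of the cost that the expert could avoid with the information it has.

Let $\bar x$ be the entrywise $L^2$ projection of $x$ onto the span of the entries of $z$. Errors are measured in the norm
\[
\|X\|_{R,\Sigma}^2=\tr(RX\Sigma X^\top),\qquad \Sigma=\EE[\bar x\bar x^\top].
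\]
The condition $\Sigma\succ0$ plays the role of the history stack rank condition in \cite{Self}.

\subsection{Observer Design and Convergence Analysis}
The error of a causal state estimate is generally correlated with the past actions of the expert. The observer therefore stores one time unit of data and estimates the state at the \emph{start} of that window. With $\mathcal O=\int_0^1e^{A^\top\tau}C^\top Ce^{A\tau}\dif\tau\succ0$, let
\begin{multline}\label{eq:smoother}
\hat x(t)=\mathcal O^{-1}\int_0^1e^{A^\top\tau}C^\top\Big(\dif y(t+\tau)\\
-C\int_0^\tau e^{A(\tau-r)}Bu(t+r)\dif r\,\dif\tau\Big).
\end{multline}
For $t\ge1$, form the running averages
\[
H(t)=\frac1t\int_0^t\begin{bmatrix}\hat x\\u\end{bmatrix}z^\top\dif\tau,\qquad Z(t)=\frac1t\int_0^tzz^\top\dif\tau .
\]
Let $\hat\Gamma=HZ^+H^\top$, where $Z^+$ is the pseudoinverse, and partition $\hat\Gamma$ according to $(x,u)$. For any $\gamma>0$, the gain estimate is updated by
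\begin{equation}\label{eq:observer}
\dot{\hat K}=-\gamma\big(\hat K\hat\Gamma_{xx}+\hat\Gamma_{ux}\big).
\end{equation}
These quantities are available with a delay of one time unit.

To obtain a cost, consider the matrix of the inverse Bellman error,
\[
\mathcal M=\begin{bmatrix}\hat Q+A^\top\hat S+\hat SA&\hat SB\\B^\top\hat S&\hat R\end{bmatrix}.
\]
At time $t$, choose symmetric $\hat Q,\hat R,\hat S$ that are feasible, and optimal to within $1/t$, for the semidefinite program
\begin{equation}\label{eq:sdp}
\min\ \tr(\mathcal M\hat\Gamma)\quad\text{s.t.}\quad \mathcal M\succeq0,\ \hat S\succeq0,\ \hat Q\succeq I,\ \hat R\succeq I .
\end{equation}
Set $K^\circ=\hat R^{-1}B^\top\hat S$ and $Q^\circ=(K^\circ)^\top\hat RK^\circ-A^\top\hat S-\hat SA$.

\begin{theorem}\label{thm:obs}
Suppose that Assumption~\ref{ass} holds and $\Sigma\succ0$. Then the following statements hold almost surely.

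(a) From every initial value, $\hat K(t)$ converges to a deterministic matrix $K_\infty$, and
\begin{equation}\label{eq:bound}
\|K_\infty-K\|_{R,\Sigma}^2\le\rho .
\end{equation}

(b) Scale the cost of the expert so that $Q\succeq I$ and $R\succeq I$, and suppose that then $\rho<\lambda_{\min}(\Sigma)$. For all large $t$, $Q^\circ\succ0$ and $K^\circ$ is the optimal gain for the cost $(Q^\circ,\hat R)$. Moreover,
\[
\limsup_{t\to\infty}\|(K^\circ-K)\Sigma^{1/2}\|_F\le2\sqrt\rho .
\]
\end{theorem}

\begin{proof}
Substituting \eqref{eq:plant} in \eqref{eq:smoother} shows that $\hat x(t)-x(t)$ is a linear functional of the increments of $(w,v)$ on $[t,t+1]$. It has mean zero and is independent of $z(t)$. Therefore $\EE[\hat xz^\top]=\EE[xz^\top]$.

By the ergodic theorem, $H$ and $Z$ converge to their means. The range of $Z(t)$ lies in that of $\EE[zz^\top]$, so $Z^+$ also converges to the pseudoinverse of its mean. Since $u$ is part of $z$, it follows that $\hat\Gamma\to\Gamma$, the second moment matrix of $(\bar x,u)$. In addition, $\hat\Gamma(t)$ is locally bounded, because it is dominated by the sample second moment of $(\hat x,u)$.

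Since $z$ is known to the expert, $u+K\bar x$ is the projection of $u+Kx^*$ onto the span of $z$. Hence
\begin{equation}\label{eq:proj}
\EE|u+K\bar x|_R^2\le\rho .
\end{equation}

(a) Let $K_\infty=-\Gamma_{ux}\Sigma^{-1}$ and $\tilde K=\hat K-K_\infty$. Then $\dot{\tilde K}=-\gamma\tilde K\hat\Gamma_{xx}+o(1)$, and $\hat\Gamma_{xx}\succeq\Sigma/2$ for large $t$. The Lyapunov function $\|\tilde K\|_F^2$ gives $\tilde K\to0$. The residual $u+K_\infty\bar x$ is orthogonal to $\bar x$, so
\[
\EE|u+K\bar x|_R^2=\EE|u+K_\infty\bar x|_R^2+\|K_\infty-K\|_{R,\Sigma}^2 .
\]
Together with \eqref{eq:proj}, this proves \eqref{eq:bound}.

(b) The true triple $(Q,R,S)$ is feasible for \eqref{eq:sdp}, with $\mathcal M=[K\ I]^\top R[K\ I]$. By \eqref{eq:proj}, its value is at most $\rho+o(1)$. For the selected triple, $\Delta=\hat Q-Q^\circ$ is the Schur complement of $\hat R$ in $\mathcal M$, so $\Delta\succeq0$ and
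\[
\tr(\Delta\hat\Gamma_{xx})+\big\|\hat R^{1/2}[K^\circ\ I]\hat\Gamma^{1/2}\big\|_F^2\le\rho+o(1).
\]
For large $t$, this implies $\|\Delta\|<1$, and hence $Q^\circ\succ0$. The matrix $\hat S\succeq0$ solves \eqref{eq:are} for $(Q^\circ,\hat R)$, so it is the stabilizing solution. Finally, both $[K^\circ\ I]\hat\Gamma^{1/2}$ and $[K\ I]\hat\Gamma^{1/2}$ have Frobenius norm at most $\sqrt\rho+o(1)$. Their difference has norm $\|(K^\circ-K)\hat\Gamma_{xx}^{1/2}\|_F$, which proves the last bound.
\end{proof}

\begin{corollary}
Consider, in steady state, a calibrated LQG expert whose compensator has McMillan degree $n$. Fix a monic Hurwitz polynomial $\chi$ of degree $n$. Let $z$ consist of $u$ and the outputs of the filters $s^k/\chi(s)$, $0\le k<n$, driven by $u\dif t$ and by $\dif y$. Then $\hat K\to K$ and $K^\circ\to K$ almost surely, without an excitation signal.
\end{corollary}

\begin{proof}
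Let $\mathcal F_t$ be the past of $y$. Assumption~\ref{ass} holds because the closed loop and the filters are stable. Calibration gives $\xi=x^*$, so $\rho=0$.

Let $A_c=A-BK-LC$. By minimality, some $N$ makes $\chi$ the characteristic polynomial of $A_c-NK$. Since
\[
\dif\xi=(A_c-NK)\xi\dif t-Nu\dif t+L\dif y,
\]
$\xi$ is a linear function of $z$. Thus $\bar x=\xi$. Also, $\dif\xi=(A-BK)\xi\dif t+L\dif\nu$, where the innovation $\nu$ is a Wiener process with intensity $V_0$. Minimality makes $(A-BK,L)$ controllable, so $\Sigma\succ0$ and Theorem~\ref{thm:obs} applies.
\end{proof}

\section{Optimality of the Observer}
For an LQG expert that is not calibrated, $K_\infty$ need not equal $K$. One might hope to reduce the error by using the LQG structure, which the observer ignores. The next theorem shows that this cannot improve \eqref{eq:bound} in polynomial time, even when that structure determines $K$.

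\begin{theorem}\label{thm:sharp}
Fix $\epsilon\in(0,1)$. An instance consists of the plant, the true intensities $(W_0,V_0)$, the compensator $G$ of an LQG expert whose information is the past of $y$, and the entry $K_{11}$ of its gain. The instance is promised to satisfy the following conditions:
\begin{enumerate}
\item $G$ has exactly one explanation with this entry.
\item The regret $\rho$ is positive and is at most $\epsilon$ times the average cost of the expert.
\item $\Sigma\succ0$.
\end{enumerate}
Unless NP $=$ RP, no randomized polynomial-time algorithm returns, on every such instance and with probability at least $2/3$, a matrix $\hat K$ with
\begin{equation}\label{eq:beat}
\|\hat K-K\|_{R,\Sigma}^2\le(1-\epsilon)\rho .
\end{equation}
This holds for every choice of instrument allowed by Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
Take a circuit with exactly one satisfying input, and select one input bit. Let $d$ be small, depending only on $\epsilon$, and choose $\eta\le d^2$ as in Section~\ref{sec:hard}. Lengthen the path of the selected bit until it contains at least $(1-d)n$ indices, and form \eqref{eq:family}. In this proof, the constants in $O(\cdot)$ are absolute.

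There is exactly one valid set $J$ with $1\notin J$. Give the expert the model $\theta_J$. Then $K_{11}=A_{11}+\sigma-p_1$ can be computed without knowing $J$, and it excludes the explanation indexed by $J^c$. This verifies the first promise. With $k=2+d$,
\begin{equation}\label{eq:signs}
K=kI+d\diag(\zeta_i)+O(d^2),\qquad R=\tfrac12I+O(d),
\end{equation}
where $\zeta_i=-1$ for $i\in J$ and $\zeta_i=1$ otherwise.

\emph{Step 1: The regret and the norm.}
Choose $V_0=I$ and $W_0=k(kI-2A)=k(dI+2\eta M)\succ0$. Then $P=kI$ solves \eqref{eq:fare} for the true noise, so the true Kalman gain is $kI$. In terms of the standard Wiener process $\dif\nu=\dif y-x^*\dif t$,
\begin{align*}
\dif x^*&=(Ax^*+u)\dif t+k\dif\nu,\\
\dif u&=-(Fu+Ex^*)\dif t-E\dif\nu .
\end{align*}
Set $r=u+kx^*$. Then
\begin{align*}
\dif x^*&=\big((A-kI)x^*+r\big)\dif t+k\dif\nu,\\
\dif r&=\big((kI-F)r+N_1x^*\big)\dif t+N_2\dif\nu,
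\end{align*}
where $N_1=k(F+A)-k^2I-E$ and $N_2=k^2I-E$. By \eqref{eq:family}, $F+A=2kI+O(\eta)$ and $E=(k^2-d^2)I+O(\eta)$. Hence $N_1$ and $N_2$ are $O(d^2)$.

The joint drift matrix is $\left[\begin{smallmatrix}-I&I\\0&-I\end{smallmatrix}\right]+O(d)$. For small $d$, its symmetric part is at most $-I/4$, so the stationary covariance is $O(1)$. Apply variation of constants and Minkowski's inequality to the equation for $r$. Every unit linear functional of $r$ has $L^2$ norm $O(d^2)$, so $\Cov(r)=O(d^4)$. The same argument for $x^*$ gives
\[
\Cov(x^*)=\tfrac{k^2}{2}(kI-A)^{-1}+O(d^2)=2I+O(d).
\]

Since $-u/k$ lies in the span of $z$, the projection $\bar x$ approximates $x^*$ at least as well as $-u/k$ does. Therefore
\[
0\preceq\Cov(x^*)-\Sigma\preceq k^{-2}\Cov(r),
\]
and $\Sigma=2I+O(d)\succ0$. Using $u+Kx^*=r+(K-kI)x^*$ and \eqref{eq:signs}, we obtain
\begin{equation}\label{eq:scales}
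\rho=(1+O(d))\,nd^2,\qquad \|X\|_{R,\Sigma}^2=(1+O(d))\|X\|_F^2
\end{equation}
for all $X$. The average cost is at least $\EE|u|_R^2=(4+O(d))n$. All three promises thus hold for small $d$.

\emph{Step 2: Recovery of the selected bit.}
If \eqref{eq:beat} holds, then \eqref{eq:scales} gives
\[
\|\hat K-K\|_F\le\sqrt{1-\epsilon}\,(1+O(d))\,d\sqrt n .
\]
Let $i_0,\dots,i_{\ell-1}$ be the path of the selected bit, where $\ell\ge(1-d)n$. Along it, $\zeta_{i_m}=\pm(-1)^m$, with the plus sign exactly when the bit is false. By \eqref{eq:signs} and the Cauchy--Schwarz inequality,
\[
\Big|\sum_{m=0}^{\ell-1}(-1)^m(\hat K_{i_mi_m}-k)\mp d\ell\Big|\le\big(\sqrt{1-\epsilon}+O(d)\big)dn .
\]
For small $d$, the right side is less than $d\ell$. The sign of the sum therefore reveals the bit.

Repeating the algorithm and taking majorities, for each input bit in turn, finds the satisfying input with high probability in polynomial time. By the Valiant--Vazirani theorem \cite{VV}, a randomized polynomial-time algorithm that finds the solution of every uniquely satisfiable formula implies NP $=$ RP.
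\end{proof}

\begin{remark}
For $z=u$, the limit $K_\infty$ can be computed from the same instance by solving a Lyapunov equation. The bound $\rho$ is therefore attained in polynomial time in the setting of Theorem~\ref{thm:sharp}. The entry $K_{11}$ serves only to distinguish $J$ from $J^c$.
\end{remark}

\section{Example}
Let $A=0$, $B=C=1$, and $G(s)=-2/(s+3)$. There are two explanations. The gains $(K,L)=(1,2)$ correspond to $Q/R=1$ and $W/V=4$. The gains $(K,L)=(2,1)$ correspond to $Q/R=4$ and $W/V=1$. The compensator alone cannot tell whether the expert penalizes the state heavily or expects large disturbances.

Take $V_0=1$ and $z=u$. Stationarity gives $\EE[xu]=-W_0/2$ and $\EE[u^2]=(W_0+2)/3$. The observer \eqref{eq:observer} thus converges to
\[
K_\infty=-\frac{\EE[u^2]}{\EE[xu]}=\frac{2(W_0+2)}{3W_0}.
\]
This equals $1$ when $W_0=4$ and equals $2$ when $W_0=1$. In each case the observer selects the calibrated expert, without being told $W_0$. For $1<W_0<4$, neither expert is calibrated, and the limit lies between the two gains.

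\section{Conclusion}
When the expert runs a Kalman filter with an unknown noise model, linear quadratic IRL without cross terms is strongly NP-hard. For stationary ergodic data with $\Sigma\succ0$, an online observer nevertheless recovers the gain with a weighted squared error no larger than the regret of the expert. Unless NP $=$ RP, no polynomial-time method improves the constant in this guarantee.

The lower bounds are worst-case statements, and the approximate version in Corollary~\ref{cor:hard} requires bounded gains. The sharp constant concerns the gain estimate $\hat K$; the factor $2$ for the cost estimate in Theorem~\ref{thm:obs}(b) is not claimed to be optimal. Finite-time error bounds for the observer, and approximation algorithms for a fixed number of inputs and outputs, are left for future work.

\end{document}
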